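# The spread of the delays sets the convergence exponent of asynchronous learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the delay-adaptive step-sizes of Wu, Magnússon, Feyzmahdavian and Johansson, the proximal incremental aggregated gradient (PIAG) method converges at rate $O(1/k)$ when the delays are bounded and every local loss is convex. We show that this guarantee fails when only the average loss is convex, and we determine what replaces it. Under their step-size principle with parameter $h\in(0,1)$, the worst-case exponent is exactly $\sqrt{1-h^2/4}$. For a small enough fixed step-size $\gamma$ and a given delay histogram, it is exactly $\sqrt{1-(\gamma LD)^2}$, where $L$ is the smoothness constant and $D$ is the mean absolute deviation of the delays from their median. A delay shared by all workers therefore leaves the exponent unchanged. In particular, the classical cyclic method with an even number $n$ of components has exponent $\sqrt{1-(\gamma Ln/4)^2}$, and in Hilbert space its iterates can escape to infinity however small the step-size.

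## 1 Introduction

This paper studies the limits of known convergence guarantees for asynchronous methods that solve

$$\min_x\; P(x)=f(x)+R(x),\qquad f(x)=\frac1n\sum_{i=1}^n f^{(i)}(x).\tag{1}$$

The smooth loss $f^{(i)}$ belongs to worker $i$, and $R$ is a convex regularizer.

Wu et al. [1] proved that one simple condition on the step-sizes makes PIAG converge without prior knowledge of the delays. Their guarantees for non-convex and Polyak–Łojasiewicz objectives ask only for smoothness of the local losses. Their $O(1/k)$ guarantee for convex objectives also asks that *each* $f^{(i)}$ be convex.

One may suspect that this hypothesis is an artifact of the proof, since the synchronous method does not depend on how $f$ is divided among the workers. We show that it cannot be removed. Without it, the power of $k$ in the rate depends on the step-size and on how much the delays differ between workers.

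### 1.1 Algorithms and related work

**PIAG.** The cyclic incremental aggregated gradient (IAG) method was introduced in [3]. Linear rates under strong convexity appear in [4, 5, 9], and sublinear rates for convex local losses in [1, 6]. The rates of [1] are shown in [2] to be order-optimal under growing delays, using a schedule that turns PIAG into gradient descent. Under boundedness or coercivity assumptions, $O(1/k)$ rates for aggregated gradient methods are given in [7, 8], with constants that involve an a priori bound on the iterates. Our lower bound shows that $\|x_0-x^\star\|$ cannot replace such a bound. To our knowledge, the exponent of PIAG for convex sums of non-convex losses was not known.

**Sums of non-convex functions.** Randomized variance-reduced methods tolerate non-convex components. The known complexity bounds change in their dependence on $n$ and on the smoothness constants, but not in the power of the accuracy [10, 11].

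**Inexact gradients.** Gradient methods with relative errors are studied in [12, 13], among others. There, an oracle chooses each error freely, subject to a bound on its size. In PIAG the errors are generated by $n$ fixed functions and a schedule, and we show that their size does not determine the exponent.

### 1.2 Contributions

We prove matching upper and lower bounds on the exponent of PIAG when only $f$ and $R$ are convex.

- We give a general convergence result that separates a stale gradient into a common lag and a remainder. Only the remainder enters the exponent.
- We construct local losses that oscillate in step with a prescribed periodic schedule and slow PIAG down polynomially. This covers cyclic IAG and a parameter server with equally fast workers.
- We determine the exact exponent for the step-size principle of [1], for its adaptive policies, for prescribed delay histograms, and for cyclic schedules.

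The upper bound averages a convexity inequality against an anti-causal filter, an idea that goes back to Zames and Falb [14]. The lower bound prescribes a trajectory and then interpolates, as in performance estimation [15]. Trajectories that keep turning into new dimensions are familiar from counterexamples such as [17].

### Notation and Preliminaries

We work in a real Hilbert space, which includes the case $\mathbb R^d$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For step-sizes $\gamma_k\ge0$, we write $t_k=\sum_{j<k}\gamma_j$. We let $x(t)$ be the piecewise linear path with $x(t_k)=x_k$, and set $x(t)=x_0$ for $t\le0$.

The *exponent* of a class of runs with $t_k\to\infty$ is the supremum of all $p$ such that every run in the class satisfies $P(x_k)-P^\star=O(t_k^{-p})$.

**Assumption 1.** Each $f^{(i)}$ is $L_i$-smooth, with $\frac1n\sum_iL_i^2\le L^2$. The average $f$ is convex, $R$ is closed and convex, $R(x_0)<\infty$, and $P$ attains its minimum $P^\star$ at some $x^\star$.

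## 2 PIAG with non-convex local losses

This section describes the algorithm and the delay models, and then illustrates the mechanism behind the lower bound.

### 2.1 PIAG and its step-size policies

Given delays $\tau_k^{(i)}\in\{0,\dots,k\}$, PIAG iterates

$$g_k=\frac1n\sum_{i=1}^n\nabla f^{(i)}\big(x_{k-\tau_k^{(i)}}\big),\qquad x_{k+1}=\operatorname{prox}_{\gamma_kR}(x_k-\gamma_kg_k).\tag{2}$$

Let $\tau_k=\max_i\tau_k^{(i)}$ and $S_k=\sum_{j=k-\tau_k}^{k-1}\gamma_j$. The step-size principle of [1] is

$$0\le\gamma_k\le\max\{0,\gamma'-S_k\},\qquad \gamma'=h/L,\quad h\in(0,1).\tag{3}$$

For convex local losses, it gives $P(x_k)-P^\star=O(1/t_k)$ [1, Theorem 2]. Three policies that satisfy (3) are considered there.

- **Fixed:** $\gamma_k=\gamma'/(\tau+1)$, where $\tau$ bounds the delays.
- **Adaptive 1:** $\gamma_k=\alpha\max\{0,\gamma'-S_k\}$, where $\alpha\in(0,1]$.
- **Adaptive 2:** $\gamma_k=\gamma'/(\tau_k+1)$ if (3) allows it, and $\gamma_k=0$ otherwise.

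Under bounded delays, all three have $t_k=\Theta(k)$ [1, Proposition 1].

### 2.2 Delay histograms and rotating schedules

Write $\tau_k^{(i)}=\min\{k,\kappa_k^{(i)}\}$, so that $\kappa_k^{(i)}$ is the delay before truncation at the start of the run. The delays have *histogram* $\pi=(\pi_0,\dots,\pi_\tau)$ if, at every $k$, a fraction $\pi_s$ of the workers has $\kappa_k^{(i)}=s$. For an integer median $m$ of $\pi$, the *spread* is

$$D=\sum_s\pi_s|s-m|\le\tau/2.$$

A schedule is *rotating* if $n$ is even and $\kappa_k^{(i)}=\kappa(k-i)$ for an $n$-periodic function $\kappa:\mathbb Z\to\mathbb N_0$. We then put $\tau=\max\kappa$ and define the *bias* $b$ by

$$\varphi(j)=\frac n4-\operatorname{dist}(j,n\mathbb Z),\qquad b=\frac1n\sum_{j=1}^n\varphi\big(j-\kappa(j)\big).\tag{4}$$

The triangle wave $\varphi$ is $1$-Lipschitz and satisfies $\varphi(j+n/2)=-\varphi(j)$.

The *cyclic schedule with offset* $r\in\mathbb N_0$ is $\kappa(j)=r+((j-r)\bmod n)$. Its histogram is uniform on $\{r,\dots,r+n-1\}$, and $j-\kappa(j)\in n\mathbb Z$. Hence $b=D=n/4$. Offset $0$ gives cyclic IAG. Offset $n-1$ gives the parameter server of [1, Algorithm 1] when the workers return one at a time in a fixed order.

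### 2.3 Stale gradients need not average out

**Example 1.** Run cyclic IAG with $n=2$, $R=0$ and step-size $\gamma$. Suppose that along a stretch of the trajectory,

$$\nabla f^{(i)}(x_k)=u+\tfrac12(-1)^{k-i}u',\qquad u'\perp u.$$

The true gradient is the constant $u$. Worker $i$ is only evaluated when $k-i$ is even, so the master always uses $g_k=u+u'/2$. The Lipschitz condition between consecutive iterates allows $\|u'\|=\gamma L\|g_k\|$. The search direction is then persistently off by an angle $\theta$ with $\sin\theta=\gamma L/2$.

The function value still decreases in this example. As we show next, however, the sideways motion can carry the iterates away from a minimizer.

## 3 Exact convergence exponents

We begin with a general result and specialize it to PIAG in Section 3.2. Section 3.3 gives the lower bound, and Section 3.4 combines the two.

### 3.1 General result for iterations with a common lag

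We compare $g_k$ with *past* gradients of $f$, and not only with the current one.

**Theorem 1.** *Let $f$, $R$, $x_0$ and $x^\star$ be as in Assumption 1. Let $x_{k+1}=\operatorname{prox}_{\gamma_kR}(x_k-\gamma_kg_k)$ for some vectors $g_k$ and step-sizes $\gamma_k\in[0,1/L]$. Suppose that for every $k$ and almost every $t\in(t_k,t_{k+1})$,*

$$\Big\|g_k-\frac12\sum_{i=1}^2\nabla f\big(x(\sigma_i(t))\big)\Big\|\le\delta\int\|\dot x(t-r)\|\,\varpi(dr).\tag{5}$$

*Here $\delta>0$, $\varpi$ is a probability measure on $[0,1/L]$, and $\sigma_1,\sigma_2$ are measurable with $0\le L(t-\sigma_i(t))\le\ell_i\le1$. Put $\ell=(\ell_1+\ell_2)/2$. If $\ell+\delta<1$, then for all $k$,*

$$P(x_k)-P^\star\le C\,\frac{P(x_0)-P^\star+L\|x_0-x^\star\|^2}{(1+Lt_k)^{\sqrt{1-\delta^2}}},\tag{6}$$

*where $C$ depends only on $\ell$ and $\delta$.*

*Proof.* See Appendix A. ∎

Relative to the recent speed of the iterates, the full error $g_k-\nabla f(x(t))$ has size up to $\ell+\delta$. The theorem says that the part $\ell$ affects only the constant, throughout the range $\ell+\delta<1$.

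### 3.2 Convergence of PIAG under principle (3)

**Theorem 2.** *Let PIAG satisfy Assumption 1 and principle (3).*

1. *For arbitrary delays, (6) holds with $\delta=h/2$.*
2. *Suppose that $L_i\le L$ for all $i$, that $\gamma_k\equiv\gamma>0$, and that the delays have a histogram with median $m$ and spread $D>0$. If $\gamma L(m+1+D)<1$, then (6) holds with $\delta=\gamma LD$.*

*Proof.* See Appendix B. ∎

The extra step-size condition in case 2 follows from (3) when $h\le2/3$. For cyclic schedules it follows for every $h<1$, since the median $m=r+n/2-1$ gives $m+1+D=r+3n/4\le\tau+1$. If $D=0$, all workers use the same iterate, and the $O(1/k)$ rate of [1] applies with $n=1$.

### 3.3 Lower bound for rotating schedules

**Theorem 3.** *Fix a rotating schedule with bias $b>0$, and step-sizes $\gamma_k\ge0$ with $\gamma_k=\gamma+O(1/k)$ and $0<\gamma Lb<1$. Let*

$$\sqrt{1-(\gamma Lb)^2}<p<1.$$

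*There are $L$-smooth losses $f^{(1)},\dots,f^{(n)}$ on a separable Hilbert space, an initial point, and a constant $c>0$ with the following properties. The average $f$ is convex and is minimized at $0$, and PIAG with $R=0$ satisfies*

$$f(x_k)-f(0)\ge ck^{-p},\qquad\|x_k\|\ge ck^{(1-p)/2}$$

*for all large $k$. For each $K$, the first $K$ iterations are reproduced by restricting the losses to a subspace of dimension at most $2K+2$.*

*Proof.* See Appendix C. ∎

The restricted problems all share the same $x_0$, $x^\star$, $f(x_0)$ and $c$. The theorem therefore also limits every bound of the form (6) on $\mathbb R^d$ whose constant is independent of $d$, as the constants in [1] are.

### 3.4 Exponents of specific policies and schedules

To apply Theorem 3 to the adaptive policies, we need their limits.

**Proposition 1.** *Consider a rotating schedule with $\tau\ge1$. Adaptive 2 gives $\gamma_k=\gamma'/(\tau+1)$ for all $k>\tau$. Adaptive 1 with $\alpha<1$ converges geometrically to $\alpha\gamma'/(1+\alpha\tau)$.*

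*Proof.* See Appendix D. ∎

**Corollary 1.** *Under Assumption 1, the following exponents are exact.*

1. *Principle (3) has exponent $\sqrt{1-h^2/4}$. So do Fixed, Adaptive 2, and Adaptive 1 with any $\alpha<1$, over all $n$ and all bounded delays.*
2. *In the setting of Theorem 2(2), fix $\gamma$ and a histogram with rational entries. Over all $n$ and all delays with this histogram, the exponent is $\sqrt{1-(\gamma LD)^2}$.*
3. *Fix an even $n$, an offset $r$, and a constant step-size with $0<\gamma L(r+n)<1$. Over $L$-smooth local losses, the cyclic schedule has exponent $\sqrt{1-(\gamma Ln/4)^2}$.*

*Proof.* See Appendix D. ∎

The table evaluates these formulas at $h=0.99$, the value used in the experiments of [1].

| Delays | Step-size | $\delta$ | Exponent |
|---|---|---|---|
| arbitrary | principle (3) | $h/2$ | 0.869 |
| cyclic IAG, even $n$ | Fixed | $h/4$ | 0.969 |
| cyclic parameter server, $n=10$ | Fixed | $hn/(8n-4)$ | 0.991 |

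We draw three consequences.

- The exponent in case 3 does not depend on the offset. For large $n$, the parameter server has about three times the mean delay of cyclic IAG, yet at equal $\gamma$ the two have the same exponent.
- The sum of the step-sizes no longer governs the rate by itself. Raising $h$ increases $t_k$ but lowers the exponent.
- Adaptive 1 is discontinuous at $\alpha=1$. For that value, induction gives $\gamma_k\in\{0,\gamma'\}$, and $\gamma_k>0$ forces $S_k=0$. Every non-zero step then uses $g_k=\nabla f(x_k)$, so the proximal gradient bound $P(x_k)-P^\star\le\|x_0-x^\star\|^2/(2t_k)$ of [18] applies. On a cyclic schedule, this policy is polynomially faster in the worst case than every constant step-size allowed by (3).

## 4 Conclusions

The $O(1/k)$ guarantee for delay-adaptive PIAG needs convexity of the local losses. When only their average is convex, the worst-case exponent is set by the step-size and by the spread of the delays across workers.

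Our upper and lower bounds match in the exponent, but we have not matched them up to a constant factor. Among individual schedules, we have identified the exponent for the cyclic ones. General periodic schedules, random schedules and worst-case rates in a fixed dimension remain to be studied.

## Appendices

## A Proof of Theorem 1

By scaling and translation, we take $L=1$, $x^\star=0$ and $P^\star=0$. Set

$$p=\sqrt{1-\delta^2},\qquad\lambda=\frac1{2(1-p)},\qquad\mathcal E=P(x_0)+\|x_0\|^2.$$

Constants $C$ depend only on $\ell$ and $\delta$. Fix $K$, put $T=t_K$, and redefine $x(t)=x_K$ for $t\ge T$. Let $v=\dot x$ and $q=\frac{d}{dt}\nabla f(x(t))$. Co-coercivity of $\nabla f$ gives, almost everywhere,

$$\|q\|^2\le\langle q,v\rangle.\tag{7}$$

**Basic estimates.** Let $\check R$ be the piecewise linear function with $\check R(t_k)=R(x_k)$, extended by constants outside $[0,T]$. Then $\check R(t)\ge R(x(t))$, so $F(t):=f(x(t))+\check R(t)\ge0$. On $(t_k,t_{k+1})$, define

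$$\xi=-v-g_k\in\partial R(x_{k+1}),\qquad J=\frac{R(x_k)-R(x_{k+1})}{\gamma_k}+\langle\xi,v\rangle\ge0,\qquad G=\nabla f(x)+\xi.$$

We have $R(x_{k+1})+\langle\xi,x(t)-x_{k+1}\rangle=\check R(t)-(t_{k+1}-t)J$. Since $\gamma_k\le1$, it follows that

$$\dot F=\langle G,v\rangle-J,\qquad R(x')\ge\check R-J+\langle\xi,x'-x\rangle\quad\text{for all }x'.\tag{8}$$

Let $\hat g=\frac12\sum_i\nabla f(x(\sigma_i))$, $d=\nabla f(x)-\hat g$ and $e=\hat g-g_k$. Then

$$G=-v+d+e,\qquad d(t)=\frac12\sum_{i=1}^2\int_{\sigma_i(t)}^tq(s)\,ds.\tag{9}$$

By (5) and (7), $\|d\|+\|e\|\le\int\|v(t-r)\|\,\beta(dr)$ for a measure $\beta$ on $[0,1]$ of mass $\ell+\delta$. Insert this in (8), use $ab\le(a^2+b^2)/2$, and integrate. For $0\le t\le T$, we obtain

$$F(T)+\int_t^T\big((1-\ell-\delta)\|v\|^2+J\big)\le F(t)+\frac12\int_{t-1}^t\|v\|^2.\tag{10}$$

Taking $t=0$ gives $F(T)\le F(0)$, which proves (6) for $T\le1$. Assume from now on that $T\ge1$, and define

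$$w(t)=\frac{p(1-p)}{1+t}\,x(t).$$

Hardy's inequality gives $\int_0^\infty\|w\|^2\le2\|x_0\|^2+8\int\|v\|^2$. Together with (8)–(10), this yields

$$\int_0^T\big(\|v\|^2+\|w\|^2+J+|\dot F|\big)\le C\mathcal E.\tag{11}$$

**A weighted order.** Let $\omega(t)=(1+t)^p(1-t/T)$ on $[0,T]$, and $\omega=0$ elsewhere. Write $\phi\preceq\psi$ if $\int_0^T\omega\,(\phi-\psi)\le C\mathcal E$, and write $\phi\simeq\psi$ if this holds in both directions. On $[0,T]$ we have $\omega(0)=1$, $\omega(T)=0$, $|\dot\omega|\le2$ and $\omega\le1+t$. This gives three rules.

- **(R1)** If $\int_{\mathbb R}|\phi|\le C\mathcal E$, then $\phi(\cdot-r)\simeq\phi$, uniformly in $r\in[0,1]$. Indeed, $|\omega(t+r)-\omega(t)|\le3$.
- **(R2)** If $S$ is absolutely continuous and $|S(0)|+\int_0^T|S|\le C\mathcal E$, then $\dot S\simeq0$, by integration by parts.
- **(R3)** If $\int_0^T|\phi|\le C\mathcal E$, then $\phi/(1+t)\simeq0$.

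**The Lyapunov function.** Put $z=e-(1-p)v=\hat g+\xi+pv$. Since $\delta^2=1-p^2$,

$$\lambda\|z\|^2=\lambda\big(\|e\|^2-\delta^2\|v\|^2\big)+\|v\|^2-\langle e,v\rangle.$$

By (5), Jensen's inequality and (R1), we have $\|e\|^2\preceq\delta^2\|v\|^2$. Hence (8) and (9) give

$$\dot F\preceq\langle d,v\rangle-\lambda\|z\|^2.\tag{12}$$

Convexity and smoothness of $f$ imply

$$\langle\nabla f(x(\sigma_i)),x\rangle\ge f(x)-f(0)-\tfrac12\|x-x(\sigma_i)\|^2.$$

Combining this with (8) at $x'=0$ yields

$$\langle z,x\rangle\ge F+p\langle v,x\rangle-J-\frac12\int_{t-1}^t\|v\|^2.\tag{13}$$

Define $V=(1+t)^pF+\frac{p^2}2(1+t)^{p-1}\|x\|^2$. By (13), (R3) and (12),

$$\begin{aligned}(1+t)^{-p}\dot V&=\dot F+\frac p{1+t}\big(F+p\langle v,x\rangle\big)-\lambda\|w\|^2\\&\preceq\dot F+2\lambda\langle z,w\rangle-\lambda\|w\|^2\\&\preceq\langle d,v\rangle-\lambda\|z-w\|^2.\end{aligned}\tag{14}$$

The next lemma shows that the remaining square absorbs the whole effect of the common lag.

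**Lemma 1.** $\langle d,v\rangle\preceq\lambda\|z-w\|^2$.

By (14) and Lemma 1, $\int_0^T(1-t/T)\dot V\le C\mathcal E$. Integrating by parts gives $\frac1T\int_0^TV\le C\mathcal E$. On the other hand, (10) gives

$$V(t)\ge(1+t)^p\Big(F(T)-\frac12\int_{t-1}^t\|v\|^2\Big).$$

We have $\frac1T\int_0^T(1+t)^p\,dt\ge\frac12(1+T)^p$ and $(1+T)^p\le2T$. With (11), we conclude that $(1+T)^pF(T)\le C\mathcal E$, which is (6). ∎

### A.1 Proof of Lemma 1

Note that $p>1-\delta>\ell$ and

$$(p-\ell)^2-2\ell(1-p)=(1-\ell)^2-\delta^2>0.$$

We can therefore fix $N\ge1$, depending only on $\ell$ and $\delta$, such that

$$\ell(1+1/N)^2\le\lambda(p-\ell)^2.\tag{15}$$

For a function $\phi$, let $\bar\phi(t)=\frac1N\int_0^\infty\exp(-r/N)\,\phi(t+r)\,dr$. Then $\bar\phi-\phi=N\frac{d}{dt}\bar\phi$, and in particular $\bar x-x=N\bar v$. Define

$$y=v-\bar v=-N\tfrac{d}{dt}\bar v,\qquad\chi=\langle q,\bar v\rangle,\qquad B=\overline{f(x)}-f(x)-N\langle\nabla f(x),\bar v\rangle.$$

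Averaging is a contraction in $L^1$ and $L^2$, so (R1) applies to $\|y\|^2$, $\|q\|^2$ and $\chi$.

The function $B(t)$ is an average over $r$ of the Bregman distances of $f$ between $x(t+r)$ and $x(t)$. Each of these lies between $0$ and $\frac r2\int_t^{t+r}\|v\|^2$. Thus $B\ge0$, and (R2) applies to $B$. By (11), (R2) also applies to $\bar F-F=N\overline{\dot F}$, to $\|\bar v\|^2$ and to $\langle w,\bar v\rangle$.

**Step 1: bounds on the lag.** By (7), $\|q\|^2\le\chi+\langle q,y\rangle$. Therefore

$$\|q\|^2\le2\chi+\|y\|^2,\qquad2\chi+\tfrac12\|y\|^2\ge0.\tag{16}$$

From (9), (R1) and (16),

$$\langle d,y\rangle\preceq\tfrac\ell2\big(\|q\|^2+\|y\|^2\big)\le\ell\big(\chi+\|y\|^2\big).\tag{17}$$

For $t-1\le s\le t$, write $v(t)=\bar v(s)+(v(t)-\bar v(s))$. The first inequality in (16) gives

$$\langle q(s),v(t)\rangle\le2\chi(s)+\tfrac12\|y(s)\|^2+\tfrac12\|v(t)-\bar v(s)\|^2.$$

The right-hand side is non-negative by (16). After inserting it in (9), we may thus enlarge $[\sigma_i(t),t]$ to $[t-\ell_i,t]$. Moreover, $v(t)-\bar v(s)=y(t)-\frac1N\int_s^ty$, so

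$$\|v(t)-\bar v(s)\|^2\le\Big(1+\frac1N\Big)\Big(\|y(t)\|^2+\frac1N\int_{t-1}^t\|y\|^2\Big).$$

Using (R1) and the second inequality in (16), we arrive at

$$\langle d,v\rangle\preceq\ell(1+1/N)^2\big(2\chi+\|y\|^2\big).\tag{18}$$

**Step 2: convexity along the future path.** Average the inequality in (8) over $x'=x(t+r)$. Since $\check R\ge R(x)$, this gives $\bar F-F\ge B+N\langle G,\bar v\rangle-J$. As $N\ge1$,

$$\frac{d}{dt}(\bar F-F)=\frac{\bar F-F}N-\langle G,v\rangle+J\ge\frac BN-\langle G,y\rangle.$$

Direct differentiation gives $\dot B=B/N-N\chi$. Hence (R2) and $B\ge0$ yield

$$0\preceq N\chi\preceq\langle G,y\rangle.\tag{19}$$

**Step 3: conclusion.** Write $G=-pv+d+w+(z-w)$. By (R2) and (R3),

$$\langle v,y\rangle=\|y\|^2-\frac N2\frac{d}{dt}\|\bar v\|^2\simeq\|y\|^2,$$

$$\langle w,y\rangle=N\langle\dot w,\bar v\rangle-N\frac{d}{dt}\langle w,\bar v\rangle\simeq0,$$

where the second line uses $(1+t)\|\dot w\|\le\|v\|+\|w\|$. Substituting these relations and (17) in (19) gives

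$$(N-\ell)\chi+(p-\ell)\|y\|^2\preceq\langle z-w,y\rangle\le\frac{p-\ell}2\|y\|^2+\frac{\|z-w\|^2}{2(p-\ell)}.$$

Since $N\ge p$ and $0\preceq\chi$, it follows that

$$2\chi+\|y\|^2\preceq\frac{\|z-w\|^2}{(p-\ell)^2}.$$

The lemma now follows from (18) and (15). ∎

## B Proof of Theorem 2

**Case 1.** Let $t\in(t_k,t_{k+1})$, so that $\gamma_k>0$. By (3), worker $i$ uses the point $x(s_i)$ for some $s_i\in[t-h/L,t]$. The triangle inequality gives

$$\Big\|\nabla f^{(i)}(x(s_i))-\tfrac12\nabla f^{(i)}(x(t))-\tfrac12\nabla f^{(i)}(x(t-h/L))\Big\|\le\frac{L_i}2\int_{t-h/L}^t\|\dot x\|.$$

Average over $i$ and use $\frac1n\sum_iL_i\le L$. This gives (5) with $\sigma_1=t$, $\sigma_2=t-h/L$, $\varpi$ uniform on $[0,h/L]$, and $\ell=\delta=h/2$. Thus $\ell+\delta=h<1$.

**Case 2.** Set $x_k=x_0$ for $k<0$. On $(t_k,t_{k+1})$, take $\sigma_1=\sigma_2=\gamma(k-m)$, so that $\ell=\gamma L(m+1)$. Then

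$$\|g_k-\nabla f(x_{k-m})\|\le L\sum_s\pi_s\|x_{k-s}-x_{k-m}\|\le\gamma L\sum_s\pi_s\sum_{j=\min(s,m)+1}^{\max(s,m)}\|\dot x(t-j\gamma)\|.$$

The weights sum to $\gamma LD$, and by (3) every shift $j\gamma$ with positive weight is at most $1/L$. This is (5) with $\delta=\gamma LD$. ∎

## C Proof of Theorem 3

We use two lemmas. The first collects known extension theorems; see [16] for arbitrary subsets of a Hilbert space and [15] for finite convex interpolation.

**Lemma 2.** *Let $M>0$, and let $(x_i,u_i,f_i)$ be any family of points, vectors and values. Define*

$$A_{ij}=f_j-f_i-\langle u_i,x_j-x_i\rangle-\frac{\|u_j-u_i\|^2}{2M},$$

$$B_{ij}=\frac M4\|x_j-x_i\|^2-\frac{\|u_j-u_i\|^2}{4M}-\Big|f_j-f_i-\tfrac12\langle u_i+u_j,x_j-x_i\rangle\Big|.$$

*If all $B_{ij}\ge0$, some $M$-smooth function has value $f_i$ and gradient $u_i$ at each $x_i$. If all $A_{ij}\ge0$, some convex $M$-smooth function does.*

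The second lemma provides a continuous model of the trajectory.

**Lemma 3.** *Let $\theta\in(0,\pi/2)$, $p\in(\cos\theta,1)$ and $a=(1-p)/2$. There are smooth curves $X,G:(0,\infty)\to L^2(\mathbb R)$ and constants $c>0$ and $c_2>c_1>0$ such that, with $\Phi(t)=c_1t^{-p}$:*

1. *$\|X\|=t^a$, both $\|\dot X\|$ and $\|G\|$ are positive multiples of $t^{a-1}$, and $\|\ddot X\|+\|\dot G\|=O(t^{a-2})$.*
2. *$\|\dot X+G\|=\sin\theta\,\|\dot X\|$ and $\langle G,X\rangle=c_2t^{-p}$.*
3. *For all $s,t>0$,*
$$\Phi(t)-\Phi(s)-\langle G(s),X(t)-X(s)\rangle\ge c\min\{s,t\}^{-p}\min\{1,\ln^2(t/s)\}.$$

Scale so that $L=1$. Choose $\theta$ with $\sqrt{1-\gamma^2b^2}<\cos\theta<p$, so that $\sigma:=\sin\theta/(\gamma b)<1$. Fix $\varepsilon>0$ such that

$$M:=1-\varepsilon>\sigma,\qquad\varepsilon\,2^\tau\sup_k\gamma_k\le1.$$

We construct a convex $\varepsilon$-smooth function $f$ and $M$-smooth perturbations that sum to zero. Constants below may depend on all fixed parameters, but not on iteration indices.

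**Step 1: the trajectory.** Choose $k_1\ge1$ with $\gamma_k>0$ for $k\ge k_1$. Set $u_k=r_k=0$ for $k\le k_1$, and

$$u_k=G(\gamma k),\qquad r_k=-\frac{\dot X(\gamma k)+G(\gamma k)}b\qquad(k>k_1).$$

Assign to worker $l$ the gradient $u_k+\varphi(k-l)r_k$ at iterate $k$. Let $g_k$ be the resulting aggregate in (2), and define $y_{k+1}=y_k-\gamma_kg_k$ in $L^2(\mathbb R)$. The delays are bounded, so (4) and Lemma 3(1) give

$$g_k=u_k+br_k+O(k^{a-2})=-\dot X(\gamma k)+O(k^{a-2}).$$

Let $E(t)$, $t\ge\gamma$, be the piecewise linear function with $E(\gamma k)=y_k-X(\gamma k)$. Since $\gamma_k=\gamma+O(1/k)$, we have $\dot E=O(t^{a-2})$, which is integrable. Choose $y_0$ so that $E(t)\to0$. Then $E=O(t^{a-1})$.

**Step 2: data for the average.** Set $f_k=0$ for $k\le k_1$, and otherwise

$$f_k=\Phi(\gamma k)-\int_{\gamma k}^\infty\langle G,\dot E\rangle\,dt=c_1(\gamma k)^{-p}+O(k^{-1-p}).\tag{20}$$

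Add an index $\star$ with $(y_\star,u_\star,f_\star)=(0,0,0)$. Form $A_{ij}$ from the data $(y_k,u_k,f_k)$, with smoothness constant $\varepsilon$.

For $i,j>k_1$, $A_{ij}$ equals the left-hand side of Lemma 3(3) at $(s,t)=(\gamma i,\gamma j)$, plus

$$\int_{\gamma i}^{\gamma j}\langle G(t)-G(\gamma i),\dot E(t)\rangle\,dt-\frac{\|u_j-u_i\|^2}{2\varepsilon}.$$

Let $k=\min\{i,j\}$ and $\varrho=\min\{1,|\ln(j/i)|\}$. The integrals of $\|\dot G\|$ and $\|\dot E\|$ between $\gamma i$ and $\gamma j$ are $O(k^{a-1}\varrho)$. Since $2a-2=-1-p$,

$$A_{ij}\ge\big(ck^{-p}-Ck^{-1-p}\big)\varrho^2.\tag{21}$$

By (20) and Lemma 3(2),

$$A_{\star k}=c_1(\gamma k)^{-p}+O(k^{-1-p}),\qquad A_{k\star}=(c_2-c_1)(\gamma k)^{-p}+O(k^{-1-p}).$$

Thus $A_{ij}\ge0$ whenever both indices are large, where $\star$ counts as large.

The $A_{ij}$ are also bounded below over all pairs. For $i,j>k_1$, this follows from (21). In the other cases, either $u_i=0$ or $y_j$ lies in a fixed finite set, and the sequences $f_k$, $u_k$ and $\langle u_k,y_k\rangle$ are bounded.

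**Step 3: data for the perturbations.** Fix $l\le n/2$. Put $\varphi_k=\varphi(k-l)$ and $q_k=\varphi_kr_k$, and define

$$\psi_0=0,\qquad\psi_{k+1}=\psi_k+\tfrac12\langle q_k+q_{k+1},y_{k+1}-y_k\rangle.$$

Form $B_{ij}=B_{ji}$ from the data $(y_k,q_k,\psi_k)$, with constant $M$. For $i<j$, the expression inside the absolute value is

$$\frac12\sum_{k=i}^{j-1}\langle q_k+q_{k+1}-q_i-q_j,\;y_{k+1}-y_k\rangle.\tag{22}$$

*Distant pairs.* For $1\le i<j$, let $\Lambda=\sum_{k=i}^{j-1}k^{a-1}$. Both $\|q_k\|$ and $\|y_{k+1}-y_k\|$ are $O(k^{a-1})$. The two subtracted terms in $B_{ij}$ are therefore at most $Ci^{a-1}\Lambda$. For large $i$,

$$\|y_j-y_i\|\ge(\gamma j)^a-(\gamma i)^a-C\Lambda/i\ge c\Lambda.$$

If $i\ge H$ and $j-i\ge H$, then $\Lambda\ge Hi^{a-1}/2$. For a sufficiently large fixed integer $H$, all such pairs thus satisfy $B_{ij}\ge0$.

*Nearby pairs.* Let $1\le j-i<H$ and $i\to\infty$, and put $\eta=\gamma\|\dot X(\gamma i)\|$. By Lemma 3(2), $\|r_i\|=\sigma\eta$. For $i\le k\le j$,

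$$r_k=r_i+o(\eta),\qquad y_{k+1}-y_k=-\gamma\dot X(\gamma i)+o(\eta).$$

The linear interpolant of $\varphi_k$ is $1$-Lipschitz. Comparing it with the largest and smallest $1$-Lipschitz functions that have the same endpoint values gives

$$\Big|\frac12\sum_{k=i}^{j-1}(\varphi_k+\varphi_{k+1}-\varphi_i-\varphi_j)\Big|\le\frac{(j-i)^2-(\varphi_j-\varphi_i)^2}4.$$

Using this in (22), we obtain

$$\frac{B_{ij}}{\eta^2}\ge\frac{M-\sigma}4(j-i)^2+\frac\sigma4\Big(1-\frac\sigma M\Big)(\varphi_j-\varphi_i)^2-o(1),$$

which is positive for large $i$.

Finally, for each fixed $i$, we have $B_{ij}\ge cj^{2a}-Cj^a$ for large $j$. Combining Steps 2 and 3, there is therefore a $k_0$, common to all $l$, such that $A_{ij}$ and $B_{ij}$ are non-negative when both indices are at least $k_0$, and are bounded below otherwise.

**Step 4: the initial iterates.** We repair the remaining inequalities with one extra coordinate. Let $z_0>0$, $z_\star=0$ and

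$$z_{k+1}=z_k-\frac{\varepsilon\gamma_k}{2n}\sum_{l=1}^nz_{k-\tau_k^{(l)}}.$$

By induction and the choice of $\varepsilon$, we have $z_k/2\le z_{k+1}\le z_k$, with $z_{k+1}<z_k$ whenever $\gamma_k>0$. Put $x_k=(y_k,z_k)$, and replace the two families of data by

$$\Big(x_k,\ \big(u_k,\tfrac\varepsilon2z_k\big),\ f_k+\tfrac\varepsilon4z_k^2\Big)\qquad\text{and}\qquad\big(x_k,\ (q_k,0),\ \psi_k\big).$$

This adds $\frac\varepsilon8(z_i-z_j)^2$ to $A_{ij}$ and $\frac M4(z_i-z_j)^2$ to $B_{ij}$.

Consider distinct indices $i,j$, at least one of which is below $k_0$. If $z_i=z_j$, all step-sizes between them vanish. Then $i,j\le k_1$, the data coincide, and $A_{ij}=B_{ij}=0$. For all other such pairs, monotonicity gives $|z_i-z_j|\ge cz_0$, with $c>0$ independent of the pair and of $z_0$. A sufficiently large $z_0$ thus makes every $A_{ij}$ and $B_{ij}$ non-negative.

**Step 5: the losses.** On $L^2(\mathbb R)\times\mathbb R$, Lemma 2 provides a convex $\varepsilon$-smooth function $f$ and $M$-smooth functions $\psi^{(1)},\dots,\psi^{(n/2)}$. Define

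$$f^{(l)}=f+\psi^{(l)},\qquad f^{(l+n/2)}=f-\psi^{(l)}\qquad(1\le l\le n/2).$$

These losses are $1$-smooth and have average $f$, with $f(0)=0$ and $\nabla f(0)=0$. Since $\varphi(j+n/2)=-\varphi(j)$, every worker has the gradients assigned in Step 1, together with $\varepsilon z_k/2$ in the extra coordinate. PIAG started at $x_0$ therefore generates $\{x_k\}$.

The two lower bounds follow from $f(x_k)\ge f_k$, (20), and $\|y_k\|=(\gamma k)^a+o(1)$. For the last claim, restrict the losses to the span of $y_0$, the extra coordinate, and $\{u_k,r_k:k<K\}$. This subspace contains the minimizer and all iterates and gradients used in the first $K$ iterations. ∎

### C.1 Proof of Lemma 3

Set $\nu=a\cot(\theta/2)$, so that $\cos\theta=(\nu^2-a^2)/(\nu^2+a^2)$. The condition $0<\cos\theta<p$ gives $a^2<\nu^2<a(1-a)$. Hence

$$\mu:=\frac{\nu^2-a^2}{ap}\in(0,1).$$

Let $U(\rho)\in L^2(\mathbb R)$ be the Gaussian $s\mapsto(2\nu^2/\pi)^{1/4}e^{-\nu^2(s-\rho)^2}$. Then

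$$\langle U(\rho),U(\rho')\rangle=e^{-\nu^2(\rho-\rho')^2/2}.$$

In particular, $\|U\|=1$, $U\perp U'$, $\|U'\|=\nu$, and $\|U''\|$ is constant. Define

$$X(t)=t^aU(\ln t),\qquad G(t)=\cos\theta\;t^{a-1}(aU-U')(\ln t),$$

and let $c_2=a\cos\theta$ and $c_1=\mu c_2$.

Since $\dot X=t^{a-1}(aU+U')$, we have $\|G\|^2=-\langle G,\dot X\rangle=\cos^2\theta\,\|\dot X\|^2$. Properties 1 and 2 follow.

For property 3, put $\rho=\ln(t/s)$. Differentiating the kernel gives

$$\langle G(s),X(t)\rangle=c_2s^{-p}\,e^{a\rho}\Big(1-\frac{\nu^2\rho}a\Big)e^{-\nu^2\rho^2/2}.$$

By $1-u\le e^{-u}$ and convexity of the exponential,

$$e^{a\rho}\Big(1-\frac{\nu^2\rho}a\Big)\le e^{-\mu p\rho}\le1-\mu+\mu e^{-p\rho}.$$

Also, $\Phi(t)-\Phi(s)+\langle G(s),X(s)\rangle=c_2s^{-p}(1-\mu+\mu e^{-p\rho})$. The left-hand side in property 3 is therefore at least

$$c_2\big((1-\mu)s^{-p}+\mu t^{-p}\big)\big(1-e^{-\nu^2\rho^2/2}\big),$$

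which proves the claim. ∎

## D Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** A rotating schedule has $\tau_k=\min\{k,\tau\}$. Adaptive 2 gives $\gamma_0=\gamma'$ and $\gamma_1=\dots=\gamma_\tau=0$. For $k>\tau$, induction gives $S_k\le\tau\gamma'/(\tau+1)$, so $\gamma_k=\gamma'/(\tau+1)$.

For Adaptive 1, set $\gamma_k=0$ for $k<0$ and consider the recursion $\gamma_k=\alpha(\gamma'-S_k)$. It has $\gamma_0=\alpha\gamma'$ and

$$\gamma_{k+1}=(1-\alpha)\gamma_k+\alpha\gamma_{k-\tau}.$$

Its terms are positive, so it coincides with the policy. The characteristic equation $z^{\tau+1}=(1-\alpha)z^\tau+\alpha$ has a simple root at $1$. By the triangle inequality, all other roots satisfy $|z|<1$. Hence $\gamma_k$ converges geometrically, and its limit solves $\gamma=\alpha(\gamma'-\tau\gamma)$. ∎

**Proof of Corollary 1.** Theorem 2 shows that each exponent is at least the stated value. For the converse, we apply Theorem 3. Case 3 is immediate, since $b=n/4$.

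For case 2, take a large even $n$ such that every $n\pi_s$ is an integer. Let $\kappa(1),\dots,\kappa(n)$ list the delays of the histogram in non-increasing order. Then

$$nD=\sum_{j\le n/2}\kappa(j)-\sum_{j>n/2}\kappa(j).$$

The difference $\varphi(j-\kappa(j))-\varphi(j)$ equals $\kappa(j)$ for $\tau\le j\le n/2$, and equals $-\kappa(j)$ for $n/2+\tau\le j\le n$. At most $2\tau$ indices remain, and for them its absolute value is at most $\tau$. Since $\varphi$ has mean zero, $|b-D|\le4\tau^2/n$. Letting $n\to\infty$ proves case 2.

For case 1, take an even $n\ge2\tau$. Set $\kappa(j)=\min\{j,\tau\}$ for $1\le j\le n/2$, and $\kappa(j)=0$ for $n/2<j\le n$. Under this schedule, no worker ever reverts to an older iterate. The same calculation gives

$$b=\frac\tau2-\frac{\tau(\tau-1)}{2n}.$$

Each of the three policies satisfies $\gamma_k=\gamma+O(1/k)$, by definition or by Proposition 1, and its limit satisfies $\gamma L\tau\to h$ as $\tau\to\infty$. Letting first $n\to\infty$ and then $\tau\to\infty$ gives $\gamma Lb\to h/2$. ∎
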